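# A Short Proof of Multiple Robustness and Efficiency for Dynamic Treatment Regimes under Truncation by Death

Claude

*Autonomous unpublished manuscript*

## Abstract

Park, Lu and Yang (2025) showed that their estimator of the always-survivor value of a two-stage treatment regime is multiply robust and locally efficient. We give a short, self-contained proof. One summation by parts and one identity for products yield the exact bias, and the efficient influence function, robustness and asymptotic normality all follow from it. Consistency holds whenever two of three groups of models are correct at each stage. This gives nine scenarios, including the five in the original theorem.

## 1 Introduction

A dynamic treatment regime chooses each treatment from the patient's history. If some patients die before the outcome is measured, the population mean outcome under a regime is undefined. Principal stratification (Frangakis and Rubin, 2002) restricts the mean to patients who would survive under every treatment sequence.

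For one decision point, Jiang, Yang and Ding (2022) estimated such means consistently when any two of the treatment, survival and outcome models are correct. Chu, Yang and Lu (2023) treated policy evaluation and learning in that setting. Park, Lu and Yang (2025), henceforth PLY, extended the theory to two decision points. Their main result, Theorem 3, gives consistency in five specification scenarios and efficiency when every model is correct.

PLY's proof is the only one we know of. It derives the influence function by differentiating nested integrals, then expands its expectation under misspecification and enumerates cases. A third calculation bounds the remainder for nonparametric fits.

We replace all three calculations by one lemma. The target is $\mathbb E[sm]/\mathbb E[s]$, where $s$ and $m$ are ordinary sequential regressions. Given working versions $\tilde s,\tilde m$ and their usual augmented pseudo-outcomes $\tilde\Gamma_S,\tilde\Gamma_Y$, the summand in PLY's numerator satisfies

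$$
\tilde\phi_N-sm=\tilde m(\tilde\Gamma_S-s)+\tilde s(\tilde\Gamma_Y-m)-(\tilde s-s)(\tilde m-m). \tag{1}
$$

It therefore suffices to find the conditional bias of one generic pseudo-outcome, which takes two lines.

**Contributions.** Our theorems are numbered to match those of PLY, and we use none of their results.

1. We prove identification directly (Section 3).
2. We deduce the efficient influence function, the main theorem and its nonparametric version from one bias lemma (Section 4). No case analysis is needed, and four more robustness scenarios appear.
3. As a by-product, we obtain a Donsker version of PLY's policy-learning theorem without cube-root asymptotics (Section 5).

The proofs are in Appendix A.1. Appendix A.2 records where we make PLY's hypotheses explicit. In particular, their independence assumptions need a joint reading, since the theorem is otherwise false.

## 2 Background and related work

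**Notation.** At stage $k=1,2$ we observe covariates $X_k$, a binary treatment $A_k$, a censoring indicator $C_k$ and a survival indicator $S_k$, in that order. The outcome $Y$ comes last. Variables lost to censoring or death are recorded as zero, and outcomes are integrable. The data are $n$ independent copies of this vector $O$.

We write $\mathbb P$ and $\mathbb P_n$ for the true and empirical means over $O$, with fitted functions held fixed. The norm $\|\cdot\|$ is that of $L^2(\mathbb P)$.

Superscripts $a_1$ and $a=(a_1,a_2)$ mark potential variables. Put $\bar X=(X_1,X_2)$ and $\bar X^{a_1}=(X_1,X_2^{a_1})$. A policy $\pi$ assigns $a_1=\pi_1(X_1)$ and then $a_2=\pi_2(X_1,a_1,X_2)$. A superscript $\pi$ means evaluation at these treatments.

**Assumption 1 (Consistency).** Each observed variable equals its potential version at the treatments received.

**Principal stratification.** Let $U=(S_2^{00},S_2^{01},S_2^{10},S_2^{11})$. The always-survivor value is $V_{\rm AS}(\pi)=\mathbb E[Y^\pi\mid U=1111]$. The next three assumptions are those of PLY, written compactly.

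**Assumption 2 (Monotonicity).** Potential survival is nondecreasing in each treatment. Also $S_2^a\le S_1^{a_1}$ and $C_2^a\ge C_1^{a_1}$.

**Assumption 3.** Given $X_1$, the law of $X_2^{a_1}$ is the same conditional on $S_2^a=1$ as conditional on $S_1^{a_1}=1$.

**Assumption 4 (Principal ignorability).**

- (i) $\mathbb E[Y^a\mid\bar X^{a_1},U=u]$ is the same for all strata $u$ with $S_2^a=1$.
- (ii) The law of $X_2^{a_1}$ given $(X_1,U=u)$ is the same for all strata $u$ with $S_2^{a_11}=1$.

**Sequential regression.** Our tools are known. Augmented sequential regression is developed in Bang and Robins (2005). Its bias formula, (7) below, appears in Luedtke et al. (2017, Lemma 1) and Rotnitzky, Robins and Babino (2017). Reading an influence function off a second-order remainder is the method of Kennedy, Balakrishnan and Wasserman (2023, Lemma 2). We prove both in the form needed. PLY already write their estimator in terms of two regression sequences. Our step is to separate them by (1), so that one calculation serves for every claim.

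## 3 Nonparametric identification

For fixed $a$, let $J_k=\mathbf 1\{A_k=a_k,C_k=0\}$. Define

$$
\begin{aligned}
\varphi_1^{a_1}&=\Pr(J_1=1\mid X_1), & p_1^{a_1}&=\Pr(S_1=1\mid X_1,J_1=1),\\
\varphi_2^{a}&=\Pr(J_2=1\mid \bar X,J_1S_1=1), & p_2^{a}&=\Pr(S_2=1\mid \bar X,J_1S_1J_2=1),
\end{aligned}
$$

and $\mu_2^a=\mathbb E[Y\mid\bar X,J_1S_1J_2S_2=1]$. Let $F^{a_1}$ be the law of $X_2$ given $X_1$ and $J_1S_1=1$. Define the following functions of $X_1$:

$$
m_{p_2}^{00}=\int p_2^{00}\,dF^0,\qquad s=p_1^0\,m_{p_2}^{00},\qquad m=m_{\mu_2}^\pi=\int\mu_2^\pi\,dF^{\pi_1(X_1)}.
$$

**Assumption 5 (Sequential randomization and censoring at random).** For every $a$:

- (i) $(S_1^{a_1},X_2^{a_1},S_2^a,Y^a)$ is independent of $J_1$ given $X_1$.
- (ii) $(S_2^a,Y^a)$ is independent of $J_2$ given $\bar X$ and $J_1S_1=1$.

**Assumption 6 (Positivity and bounded means).** All $\varphi_k$ and $p_k$ are at least some $\epsilon>0$, and $|\mu_2^a|\le L$ for some finite $L\ge1$.

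**Theorem 1.** *Under Assumptions 1–6, $V_{\rm AS}(\pi)=V:=N/D$, where $N=\mathbb E[sm]$ and $D=\mathbb E[s]\ge\epsilon^2$.*

This is the only use of Assumptions 1–5. The remaining theorems concern the observed-data functional $V$, so they hold under any causal assumptions that give $V_{\rm AS}(\pi)=V$.

## 4 Multiply robust off-policy evaluation

The functions $s$ and $m$ are the first terms of the two regression chains in Table 1. In each chain, $R_k$ indicates that the patient stays in the chain at stage $k$, and $g_k$ is the conditional probability of staying.

*Table 1: The two chains.*

| Chain | $R_k$ | $g_1,\ g_2$ | $Q_1$ | $Q_2$ | $Q_3$ |
|---|---|---|---|---|---|
| Survival ($S$) | $\mathbf 1\{A_k=C_k=0\}$ | $\varphi_1^0,\ \varphi_2^{00}$ | $s$ | $S_1p_2^{00}$ | $S_1S_2$ |
| Outcome ($Y$) | $\mathbf 1\{A_k=\pi_k,C_k=0\}S_k$ | $\varphi_1^\pi p_1^\pi,\ \varphi_2^\pi p_2^\pi$ | $m$ | $\mu_2^\pi$ | $Y$ |

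For either chain, put

$$
W_0=1,\qquad W_k=W_{k-1}R_k/g_k,\qquad \Gamma=Q_1+\sum_{k=1}^2W_k(Q_{k+1}-Q_k).
$$

PLY's estimating functions and estimator are then

$$
\phi_D=\Gamma_S,\qquad \phi_N=m\Gamma_S+s(\Gamma_Y-m),\qquad 
\widehat V_{\rm MR}(\pi)=\frac{\mathbb P_n\hat\phi_N}{\mathbb P_n\hat\phi_D}. \tag{2}
$$

A hat means that fitted models replace $\theta=(\varphi_1,\varphi_2,p_1,p_2,m_{p_2}^{00},\mu_2,m_{\mu_2}^\pi)$.

We set $\varphi_2^a,p_2^a,\mu_2^a$, true or fitted, equal to one off the event $\{J_1S_1=1\}$. These values are multiplied by zero in (2), so the estimator is unchanged. As in PLY, efficiency refers to the nonparametric model for $O$.

**Theorem 2.** *Under Assumptions 1–6 and $\mathbb EY^2<\infty$, the efficient influence function of $V$ is $\psi=(\phi_N-V\phi_D)/D$. The efficiency bound is $\Upsilon(\pi)=\mathbb P\psi^2$.*

We divide the models at each stage into treatment, survival and outcome groups:

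$$
\text{stage 1: }\{\varphi_1\},\ \{p_1,m_{p_2}\},\ \{m_{\mu_2}\};\qquad
\text{stage 2: }\{\varphi_2\},\ \{p_2\},\ \{\mu_2\}.
$$

A group is *correct* if the limits of its fitted functions are the true functions.

**Theorem 3 (Main theorem).** *Let Assumptions 1–6 hold, and let the parametric fits satisfy the regularity conditions of Assumption 7 in the Appendix.*

- *(a) If at least two groups are correct at each stage, then $\widehat V_{\rm MR}(\pi)\to V_{\rm AS}(\pi)$ in probability.*
- *(b) If all groups are correct, then*

$$
\widehat V_{\rm MR}(\pi)-V_{\rm AS}(\pi)=\mathbb P_n\psi+o_p(n^{-1/2}). \tag{3}
$$

*In case (b), $n^{1/2}\{\widehat V_{\rm MR}(\pi)-V_{\rm AS}(\pi)\}$ therefore converges in law to $\mathcal N(0,\Upsilon(\pi))$, and the efficiency bound is attained.*

Table 2 locates PLY's five scenarios among the nine in part (a).

*Table 2: Rows and columns give the group allowed to be wrong at stages 1 and 2, respectively. Roman numerals are PLY's labels.*

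| | $\varphi_2$ | $p_2$ | $\mu_2$ |
|---|---|---|---|
| $\varphi_1$ | (v) | additional | additional |
| $p_1,m_{p_2}$ | (iv) | (ii) | additional |
| $m_{\mu_2}$ | (iii) | additional | (i) |

The same argument covers flexible fits.

**Theorem 4.** *Let Assumptions 1–6 and Assumption 8 in the Appendix hold. Suppose that $\hat\theta$ is fitted on an independent sample, or that $\hat\phi_D,\hat\phi_N$ lie in a fixed Donsker class. Then (3) holds. It also holds for cross-fitting with a fixed number of folds of comparable size.*

## 5 Multiply robust off-policy learning

Consider the linear rules $\pi_{\beta,k}=\mathbf 1\{(1,H_k^\top)\beta_k>0\}$, where $H_1=X_1$ and $H_2=(X_1,A_1,X_2)$. Let $\hat\beta$ maximize $\widehat V_{\rm MR}(\beta)$. As in PLY, suppose that $\hat\beta$ converges in probability to a maximizer $\beta^*$ of $V(\beta)$.

**Theorem 5.** *Let Assumptions 1–6 hold, and let Assumption 8 hold uniformly in $\beta$. Suppose that $\hat\phi_D$ and all $\hat\phi_{N(\beta)}$ lie in one fixed Donsker class. Suppose also that each decision boundary of $\pi_{\beta^*}$ has probability zero among patients reaching that stage. Then*

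$$
n^{1/2}\{\widehat V_{\rm MR}(\hat\beta)-V_{\rm AS}(\beta^*)\}\xrightarrow{d}\mathcal N(0,\Upsilon(\beta^*)).
$$

No derivative of $V(\beta)$ and no rate for $\hat\beta$ is needed. This statement is a variant of PLY's Theorem 5: it imposes uniformity in $\beta$ explicitly and does not cover sample splitting.

## 6 Discussions

**Multiple decision points.** Identities (1) and (7) do not depend on the number of stages. For $K$ stages, take $Q_{S,K+1}=S_1\cdots S_K$ and $Q_{Y,K+1}=Y$. In each chain, let $Q_k$ be the regression of $Q_{k+1}$ on the stage-$k$ history among patients with $R_1=\dots=R_k=1$.

Under positivity, bounded regressions and $\mathbb EY^2<\infty$, the proof of Theorem 2 applies with sums running to $K$. It shows that $\psi$ is the efficient influence function of $\mathbb E[Q_{S,1}Q_{Y,1}]/\mathbb E[Q_{S,1}]$. PLY state a formula of this form without proof. We do not address causal identification for $K\ge3$.

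**Practical considerations.** Each additional scenario in Table 2 requires a correct first-stage regression although the corresponding second-stage regression is wrong. Ordinary backward fitting will not generally provide this. The sequentially doubly robust regressions of Luedtke et al. (2017) and Rotnitzky et al. (2017) are designed for that situation.

## References

Bang, H. and Robins, J. M. (2005). Doubly robust estimation in missing data and causal inference models. *Biometrics* 61, 962–973.

Chu, J., Yang, S. and Lu, W. (2023). Multiply robust off-policy evaluation and learning under truncation by death. *ICML*, PMLR 202, 6195–6227.

Frangakis, C. E. and Rubin, D. B. (2002). Principal stratification in causal inference. *Biometrics* 58, 21–29.

Jiang, Z., Yang, S. and Ding, P. (2022). Multiply robust estimation of causal effects under principal ignorability. *J. R. Stat. Soc. B* 84. arXiv:2012.01615.

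Kennedy, E. H., Balakrishnan, S. and Wasserman, L. (2023). Semiparametric counterfactual density estimation. *Biometrika* 110. arXiv:2102.12034.

Luedtke, A. R., Sofrygin, O., van der Laan, M. J. and Carone, M. (2017). Sequential double robustness in right-censored longitudinal models. arXiv:1705.02459.

Park, S., Lu, W. and Yang, S. (2025). Evaluating and learning optimal dynamic treatment regimes under truncation by death. *NeurIPS* 38. arXiv:2510.07501.

Rotnitzky, A., Robins, J. M. and Babino, L. (2017). On the multiply robust estimation of the mean of the g-functional. arXiv:1705.08582.

Shapiro, A. (1991). Asymptotic analysis of stochastic programs. *Ann. Oper. Res.* 30, 169–186.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

## A Appendix

Section A.1 gives the regularity conditions and proofs. Section A.2 compares our hypotheses with PLY's and is not used in the proofs.

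### A.1 Proof of theoretical results

#### A.1.1 Proof of Theorem 1

Fix $a$. On each left-hand side below, Assumption 5(i) lets us add $J_1=1$ to the conditioning event. In the second line, Assumption 5(ii) then lets us add $J_2=1$. By consistency,

$$
\begin{gathered}
\Pr(S_1^{a_1}=1\mid X_1)=p_1^{a_1},\qquad \operatorname{Law}(X_2^{a_1}\mid X_1,S_1^{a_1}=1)=F^{a_1},\\
\Pr(S_2^a=1\mid\bar X^{a_1},S_1^{a_1}=1)=p_2^a(\bar X^{a_1}),\qquad 
\mathbb E[Y^a\mid\bar X^{a_1},S_2^a=1]=\mu_2^a(\bar X^{a_1}).
\end{gathered} \tag{4}
$$

Monotonicity gives $\{U=1111\}=\{S_1^0=S_2^{00}=1\}$. Hence $\Pr(U=1111\mid X_1)=p_1^0\int p_2^{00}\,dF^0=s$.

A conditional mean or law shared by several strata is also that of their union. Assumptions 3 and 4, together with (4), therefore give

$$
\begin{gathered}
\mathbb E[Y^a\mid\bar X^{a_1},U=1111]=\mathbb E[Y^a\mid\bar X^{a_1},S_2^a=1]=\mu_2^a(\bar X^{a_1}),\\
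\operatorname{Law}(X_2^{a_1}\mid X_1,U=1111)=\operatorname{Law}(X_2^{a_1}\mid X_1,S_2^{a_11}=1)=F^{a_1}.
\end{gathered}
$$

The event that $\pi$ selects $a$ is determined by $\bar X^{a_1}$. Summing over $a$ and iterating expectations yields $\mathbb E[Y^\pi\mid X_1,U=1111]=m$. By Bayes' rule,

$$
V_{\rm AS}(\pi)=\mathbb E[m\mid U=1111]=\mathbb E[sm]/\mathbb E[s].\qquad\square
$$

#### A.1.2 The bias lemma

Call working functions $\tilde\theta$ *admissible* if $\tilde\varphi_k,\tilde p_k\in[\epsilon,1]$ and the other components are bounded in absolute value by $L$. A tilde marks any quantity computed from $\tilde\theta$, and $\Delta f=\tilde f-f$. Summing norms over treatment superscripts, define the errors of the groups by

$$
\begin{aligned}
d_{A,1}&=\|\Delta\varphi_1\|, & d_{S,1}&=\|\Delta p_1\|+\|\Delta m_{p_2}^{00}\|, & d_{Y,1}&=\|\Delta m\|,\\
d_{A,2}&=\|\Delta\varphi_2\|, & d_{S,2}&=\|\Delta p_2\|, & d_{Y,2}&=\|\Delta\mu_2\|.
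\end{aligned}
$$

**Lemma 1.** *There is a constant $c$, depending only on $\epsilon$ and $L$, such that every admissible $\tilde\theta$ satisfies*

$$
|\mathbb P\tilde\phi_D-D|+|\mathbb P\tilde\phi_N-N|\le c\,\rho(\tilde\theta),\qquad
\rho=\sum_{k=1}^2\big(d_{A,k}d_{S,k}+d_{A,k}d_{Y,k}+d_{S,k}d_{Y,k}\big). \tag{5}
$$

*Proof.* Fix either chain, and let $\mathcal F_k$ be generated by everything recorded before $A_k$. On $\{\tilde W_{k-1}\ne0\}$, the definitions in Table 1 say that

$$
\mathbb E[R_k\mid\mathcal F_k]=g_k,\qquad \mathbb E[R_k(Q_{k+1}-Q_k)\mid\mathcal F_k]=0. \tag{6}
$$

In the survival chain this includes patients who died at stage 1, for whom $R_2=g_2=1$ and $Q_2=Q_3=0$.

Substitute $\tilde Q_k=Q_k+\Delta Q_k$ in $\tilde\Gamma$. Since $\Delta Q_3=0$, summation by parts gives

$$
\tilde\Gamma-Q_1=\sum_{k=1}^2\frac{\tilde W_{k-1}}{\tilde g_k}\Big\{R_k(Q_{k+1}-Q_k)+(\tilde g_k-R_k)\Delta Q_k\Big\}.
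$$

Condition the $k$th term on $\mathcal F_k$ and apply (6):

$$
B:=\mathbb E[\tilde\Gamma-Q_1\mid X_1]=\sum_{k=1}^2\mathbb E\Big[\frac{\tilde W_{k-1}}{\tilde g_k}\,\Delta g_k\,\Delta Q_k\Bigm|X_1\Big]. \tag{7}
$$

Identity (1) holds because both sides equal $\tilde m\tilde\Gamma_S+\tilde s\tilde\Gamma_Y-\tilde s\tilde m-sm$. As $\tilde s$ and $\tilde m$ are functions of $X_1$, we obtain

$$
\mathbb E[\tilde\phi_D\mid X_1]-s=B_S,\qquad
\mathbb E[\tilde\phi_N\mid X_1]-sm=\tilde mB_S+\tilde sB_Y-\Delta s\,\Delta m. \tag{8}
$$

The weights in (7) are at most $\epsilon^{-4}$, and $|\tilde s|,|\tilde m|\le L$. Table 1 and the rule $\Delta(uv)=\tilde u\,\Delta v+v\,\Delta u$ give

$$
\|\Delta g_{S,k}\|\le d_{A,k},\quad \|\Delta Q_{S,k}\|\le d_{S,k},\quad
\|\Delta g_{Y,k}\|\le d_{A,k}+d_{S,k},\quad \|\Delta Q_{Y,k}\|\le d_{Y,k}.
$$

Take expectations in (8) and apply the Cauchy–Schwarz inequality to each product. $\square$

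The proof uses the bounds $\epsilon$ and $L$ only for the working functions.

#### A.1.3 Proof of Theorem 2

Lemma 1 with $\tilde\theta=\theta$ gives $\mathbb P\psi=0$. Also $\psi\in L^2(\mathbb P)$, because $|\psi|$ is at most a constant times $1+|Y|$.

Let $\mathbb Ph=0$ and $|h|\le1$, and put $d\mathbb P_t=(1+th)\,d\mathbb P$ for $|t|\le1/2$. This path has score $h$, and its $L^2$ norms are uniformly equivalent. For any $Z\in L^2$ and any $\sigma$-field $\mathcal G$,

$$
\mathbb E_t[Z\mid\mathcal G]-\mathbb E[Z\mid\mathcal G]
=\frac{t\operatorname{Cov}(Z,h\mid\mathcal G)}{1+t\,\mathbb E[h\mid\mathcal G]}=O(t)\quad\text{in }L^2 .
$$

With positivity, this shows that $\varphi_k,p_k,\mu_2$ move by $O(t)$ in $L^2$. The same holds for $m_{p_2}^{00}$ and $m$: the display controls the change of law, and Jensen's inequality controls the change of integrand.

Now apply Lemma 1 with true law $\mathbb P_t$, taking as working functions the $\theta$ of $\mathbb P$. Then $\rho=O(t^2)$, so $D_t=\mathbb P_t\phi_D+O(t^2)\to D$ and

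$$
D_t(V_t-V)=N_t-VD_t=\mathbb P_t(\phi_N-V\phi_D)+O(t^2)=tD\,\mathbb P(\psi h)+O(t^2).
$$

Thus $dV_t/dt=\mathbb P(\psi h)$ at $t=0$. These scores span a dense subspace of the mean-zero functions in $L^2(\mathbb P)$. Hence $\psi$ is the unique mean-zero gradient, which is the efficient influence function. $\square$

#### A.1.4 Proof of Theorem 3

Write $\hat\theta=\theta_{\hat\vartheta}$, where the finite-dimensional estimate $\hat\vartheta$ has probability limit $\vartheta^*$. A star marks evaluation at $\vartheta^*$. Below, $\phi$ stands for either $\phi_D$ or $\phi_N$.

**Assumption 7.**

- (i) The fits and their limits are admissible, and $\mathbb P_n\hat\phi\to\mathbb P\phi^*$ in probability.
- (ii) For part (b) only: $\mathbb EY^2<\infty$ and $\hat\vartheta-\vartheta^*=O_p(n^{-1/2})$. On a closed ball $\Theta$ around $\vartheta^*$, the models are admissible and continuously differentiable in $\vartheta$, with gradients bounded by some $M\in L^2(\mathbb P)$.

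*Proof of (a).* At each stage, two of the three errors of $\theta^*$ vanish, so $\rho(\theta^*)=0$. Lemma 1 gives $\mathbb P\phi_N^*=N$ and $\mathbb P\phi_D^*=D>0$. Hence $\widehat V_{\rm MR}(\pi)\to N/D=V_{\rm AS}(\pi)$ in probability.

*Proof of (b).* By Lemma 1,

$$
\mathbb P_n\hat\phi-\mathbb P_n\phi=(\mathbb P_n-\mathbb P)(\hat\phi-\phi)+O(\rho(\hat\theta)). \tag{9}
$$

Every error is $O_p(n^{-1/2})$, so $\rho(\hat\theta)=O_p(n^{-1})$. When $\hat\vartheta\in\Theta$, the mean value theorem bounds the first term on the right by

$$
|\hat\vartheta-\vartheta^*|\,\sup_{\vartheta\in\Theta}\big|(\mathbb P_n-\mathbb P)\nabla_\vartheta\phi_\vartheta\big|.
$$

The gradient is continuous on the compact set $\Theta$. It is bounded by a constant times the integrable function $M(1+|Y|)$. Under these two conditions the uniform law of large numbers makes the supremum $o_p(1)$ (van der Vaart, 1998, Example 19.8). So (9) is $o_p(n^{-1/2})$, and

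$$
\widehat V_{\rm MR}(\pi)-V=\frac{\mathbb P_n(\hat\phi_N-V\hat\phi_D)}{\mathbb P_n\hat\phi_D}
=\frac{D\,\mathbb P_n\psi+o_p(n^{-1/2})}{D+o_p(1)}=\mathbb P_n\psi+o_p(n^{-1/2}). \tag{10}
$$

The central limit theorem and Theorem 2 finish the proof. $\square$

#### A.1.5 Proof of Theorem 4

**Assumption 8.** $\mathbb EY^2<\infty$ and $\hat\theta$ is admissible. Each component $u$ of $\theta$ satisfies $\|\hat u-u\|=o_p(1)$. Any two distinct components $u,v$ satisfy $\|\hat u-u\|\,\|\hat v-v\|=o_p(n^{-1/2})$.

Each product in $\rho$ involves two distinct components, so $\rho(\hat\theta)=o_p(n^{-1/2})$.

Let $\delta(O)$ be the sum of the absolute pointwise errors of the components. It is bounded, and $|\hat\phi-\phi|\le c'(1+|Y|)\delta$ for a constant $c'$. For every $T>0$, therefore,

$$
\|\hat\phi-\phi\|\le c'(1+T)\|\delta\|+c''\big\|(1+|Y|)\mathbf 1\{|Y|>T\}\big\| .
$$

Letting $n$ and then $T$ grow gives $\|\hat\phi-\phi\|=o_p(1)$.

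If $\|\hat f-f\|=o_p(1)$ for a fixed $f\in L^2$, then $(\mathbb P_n-\mathbb P)(\hat f-f)=o_p(n^{-1/2})$ in either of two cases:

- $\hat f$ is fitted on an independent sample. This follows from Chebyshev's inequality given that sample.
- $\hat f$ lies in a fixed Donsker class. This is Lemma 19.24 of van der Vaart (1998).

So (9) is $o_p(n^{-1/2})$, and (10) follows. For cross-fitting, apply (10) in each fold and average with weights proportional to fold size. $\square$

#### A.1.6 Proof of Theorem 5

Let $Z_n(\beta)=\widehat V_{\rm MR}(\beta)-V(\beta)$. The two maximizing properties give the classical bounds for optimal values (see Shapiro, 1991):

$$
Z_n(\beta^*)\le\widehat V_{\rm MR}(\hat\beta)-V(\beta^*)\le Z_n(\hat\beta).
$$

By Theorem 4, the left side is $\mathbb P_n\psi_{\beta^*}+o_p(n^{-1/2})$. We show the same for the right side.

As $\beta\to\beta^*$, the decisions of $\pi_\beta$ eventually agree with those of $\pi_{\beta^*}$ at almost every history. Dominated convergence, applied first to $m$ and then to $\phi_N$, gives $V(\beta)\to V(\beta^*)$ and $\|\phi_{N(\beta)}-\phi_{N(\beta^*)}\|\to0$.

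Put $\hat f=\hat\phi_{N(\hat\beta)}-V(\hat\beta)\hat\phi_D$, so that $Z_n(\hat\beta)=\mathbb P_n\hat f/\mathbb P_n\hat\phi_D$. The bounds in A.1.5 now hold uniformly in $\beta$. Thus $\|\hat\phi_{N(\hat\beta)}-\phi_{N(\beta^*)}\|=o_p(1)$, and Lemma 1 gives $\mathbb P\hat f=o_p(n^{-1/2})$. Applying the Donsker lemma to $\hat\phi_{N(\hat\beta)}$ and $\hat\phi_D$ yields

$$
\mathbb P_n\hat f=(\mathbb P_n-\mathbb P)\hat f+o_p(n^{-1/2})=D\,\mathbb P_n\psi_{\beta^*}+o_p(n^{-1/2}).
$$

Divide by $\mathbb P_n\hat\phi_D=D+o_p(1)$ and apply the central limit theorem. $\square$

### A.2 Technical details

#### A.2.1 Joint independence

PLY list independence from treatment and independence from censoring separately, but their identification proof conditions on both at once. Assumption 5 states the joint form. The separate statements do not suffice, as the following example shows.

Let $X_1$ be constant and let everyone survive. Take independent fair bits $A_1,A_2,C$ and an independent $\xi\sim\text{Bernoulli}(1/4)$. For every $a$, set

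$$
C_1^{a_1}=C_2^a=C,\qquad X_2^{a_1}=Y^a=A_1+C+\xi \pmod 2 .
$$

The outcome is independent of $A_1$ and, separately, of $C$. It is constant given the second-stage history, and $A_2$ is independent of everything else. Each of PLY's separate assumptions therefore holds. Yet the policy that never treats has $V_{\rm AS}=1/2$ and $N/D=1/4$.

#### A.2.2 Regularity conditions and conventions

**Consistency.** Assumption 7(i) consists of PLY's bounds and their assumed law of large numbers. They do not list a bound for the fitted probability $\hat m_{p_2}$. Theorem 3(a) does not need one: (7) and (8) are conditional on $X_1$, and every product of errors in them vanishes in the stated scenarios.

**Parametric efficiency.** PLY use a first-order Taylor expansion in $\hat\vartheta$ with an $o_p(n^{-1/2})$ remainder, without listing conditions for it. Assumption 7(ii) supplies the usual ones, and $\mathbb EY^2<\infty$ is necessary for $\Upsilon(\pi)$ to be finite. If their expansion is postulated instead, it remains only to show that its linear term vanishes. Lemma 1 gives this, since $\mathbb P\phi_\vartheta-\mathbb P\phi=O(|\vartheta-\vartheta^*|^2)$ for smooth, correct models.

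**The Donsker condition.** In Theorem 4 we impose it on $\hat\phi$, whereas PLY phrase it for the components of $\hat\theta$. For bounded $Y$ their form implies ours, because Lipschitz functions of uniformly bounded Donsker classes are Donsker (van der Vaart, 1998, Example 19.20). For unbounded $Y$ we claim only the form stated. The main theorem uses no Donsker condition.

**The efficiency bound.** Like PLY and Jiang et al. (2022), we compute the bound without using restrictions that the causal assumptions place on the observed law. One such restriction is that Assumption 3 makes $p_2^a$ free of $X_2$.

**Notation.** Our $m_{\mu_2}^\pi$ is the function in PLY's Q-learning recursion and identification proof. Their notation list has an extra factor $\mathbf 1\{A_2=a_2\}$ that those arguments do not use. In their formula for $\phi_N$, we read the increment $Q_{Y,j+1}-Q_{Y,j}$ at the summation index $k$, as in their derivation.
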